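# The price of shrinking the Cholesky factor of a covariance matrix with random eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Cholesky-based covariance estimator fits its $j$-th regression from the first $j$ variables. We find the smallest limiting Kullback–Leibler loss per variable that any such estimator can reach. We assume normal data, $p/n\to\gamma\in(0,\infty)$, Haar distributed eigenvectors, and eigenvalues in $[a,b]\subset(0,\infty)$ with a limiting distribution $H$. An explicit estimator attains the bound. The bound persists when an oracle chooses the ordering of the variables and $o(p^2)$ bits of tuning parameters. It lies strictly between the limits for nonlinear eigenvalue shrinkage and for optimally tuned ridge regressions, unless $H$ is a point mass or an inverse Marchenko–Pastur law, in which case all three agree. It exceeds the first limit by at most a factor $C\{1+\log(b/a)\}$, and this order is sharp in the worst case over $H$ and $\gamma$. For ridge regressions the factor can grow linearly in $b/a$.

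keywords: covariance estimation, modified Cholesky decomposition, nonlinear shrinkage, ridge regression, free compression.

## 1 Introduction

This paper asks how well a large covariance matrix $\Sigma$ with no special structure can be estimated by shrinking its Cholesky factor. The modified Cholesky decomposition (Pourahmadi, 1999) turns the problem into $p$ regressions, each of one variable on its predecessors. Huang et al. (2006), Levina et al. (2008) and Bickel and Levina (2008) regularized these regressions by penalties or by banding. The main alternative is to shrink the eigenvalues of the sample covariance matrix, for which the optimal high-dimensional rule is known (Ledoit and Péché, 2011; Ledoit and Wolf, 2012).

Chanohara, Nakagawa and Wakaki proposed ridge regressions as a Cholesky method that needs no structural constraint. They derived the optimal penalizing parameter $\boldsymbol\lambda_*$ for fixed $p$, saw it perform well in high-dimensional simulations, and left the high-dimensional choice open. We derive that choice for covariance matrices with Haar distributed eigenvectors and eigenvalues in $[a,b]$. In the same setting we answer two larger questions: whether ridge is the right way to shrink the factor, and what is lost by working with the factor at all.

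Let $R_{\rm all}$, $R_{\rm seq}$ and $R_{\rm ridge}$ be the best limiting losses per variable among all estimators, among those that fit the $j$-th regression from the first $j$ variables, and among those that use ridge regressions. Put $\kappa=b/a$. We prove the following for normal data and every limit $\gamma\in(0,\infty)$ of $p/n$.

1. We give a formula for $R_{\rm seq}$ and an estimator that attains it. No choice of ordering, and no selection among $\exp\{o(p^2)\}$ such methods, does better (Theorem 3.1).
2. Either $R_{\rm all}<R_{\rm seq}<R_{\rm ridge}$, or all three are equal. Equality holds exactly for point masses and inverse Marchenko–Pastur spectra (Theorem 4.1). For the latter, $\boldsymbol\lambda_*$ remains optimal in high dimensions once the residual variances are corrected.
3. $R_{\rm seq}\le C(1+\log\kappa)R_{\rm all}$ with an absolute constant $C$. The order is attained for every $\gamma\le1/100$. In contrast, $R_{\rm ridge}/R_{\rm seq}$ can be as large as $c(\kappa-1-\log\kappa)/\gamma$ (Theorems 4.2 and 4.3).

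The two outer limits are closely tied to earlier work. The value $R_{\rm all}$ comes from the formula of Ledoit and Péché (2011). For its Bayesian meaning see Bun et al. (2017), who also note that the rule is linear for inverse Wishart matrices, and Yekutieli et al. (2026). Ding et al. (2024) and Lin and Pan (2024) prove convergence of the individual shrunken eigenvalues under regularity conditions on the spectrum. The risk of a single ridge regression is known (Dobriban and Wager, 2018; Hastie et al., 2022), and Stark et al. (2026) characterize when it is optimal among spectral filters.

To our knowledge, the limit $R_{\rm seq}$ and its comparison with the other two are new. Result 2 has analogues in the characterization of the Wishart prior by Geiger and Heckerman (2002) and in the monotonicity of free Fisher information under compression (Shlyakhtenko and Tao, 2022).

Section 2 sets up the problem. Section 3 derives the limits, and Section 4 compares them. Section 5 treats an unknown mean, and Section 6 is a discussion. The longer proofs of lemmas are in the Appendix.

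## 2 The modified Cholesky decomposition

### 2.1 Sequential estimators

Let $Y$ be an $n\times p$ matrix with independent $N_p(0,\Sigma)$ rows, and let $S=Y'Y/n$. Write $Y_j$ for the first $j$ columns of $Y$, and $\Sigma_j$, $S_j$ for leading $j\times j$ blocks. Let $\phi_j$ and $\sigma_j^2$ be the coefficient vector and residual variance in the regression of variable $j$ on its predecessors. A positive definite estimator $\hat\Sigma$ is equivalent to a list of pairs $(\hat\phi_j,\hat\sigma_j^2)$.

We call $\hat\Sigma$ *sequential* if $(\hat\phi_j,\hat\sigma_j^2)$ is a measurable function of $Y_j$ for each $j$. Equivalently, adding a variable does not change the estimate for the earlier ones. For fixed tuning parameters, the ridge, lasso, nested lasso and banding estimators of the Cholesky factor are all sequential.

The loss is
$$KL(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma\hat\Sigma^{-1})-\log|\Sigma\hat\Sigma^{-1}|-p.$$
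With $v_j=(-\hat\phi_j',1)'$, the recursion in Lemma 3.3 of Chanohara et al. reads
$$KL(\Sigma,\hat\Sigma)=\sum_{j=1}^p(\ell_j-\log\sigma_j^2),\qquad
\ell_j=\frac{v_j'\Sigma_jv_j}{\hat\sigma_j^2}+\log\hat\sigma_j^2-1\ \ge\ \log(v_j'\Sigma_jv_j)\ \ge\ \log\sigma_j^2. \tag{2.1}$$
In particular, passing to leading blocks cannot increase the loss.

### 2.2 The high-dimensional framework

We make the following assumption throughout.

**Assumption.** $p/n\to\gamma\in(0,\infty)$ and $\Sigma=O\Lambda O'$, where $O$ is a Haar orthogonal matrix. The matrix $\Lambda=\operatorname{diag}(\tau_1,\dots,\tau_p)$ is deterministic, its entries lie in $[a,b]\subset(0,\infty)$, and their empirical distribution converges to $H$.

Probabilities refer to both $O$ and $Y$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. We use the standard limits of the extreme eigenvalues of Wishart matrices (Bai and Silverstein, 2010). They give $\|S\|\le K:=2b(1+\sqrt\gamma)^2$ with probability tending to one.

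Define
$$q(\mu)=\int\frac{\tau}{\tau+\mu}\,dH(\tau),\qquad A_H(q(\mu))=\frac{\mu\, q(\mu)}{1-q(\mu)},\qquad \mu>0.$$
The function $A_H$ is analytic on $(0,1)$ and determines $H$. Its limits at $0$ and $1$ are the arithmetic and harmonic means of $H$. Its reciprocal is the $S$-transform of $H$ evaluated at $-q$.

The next lemma collects known results. Parts (a) and (b) are from Ledoit and Péché (2011). Part (c) is asymptotic freeness combined with the free compression formula (Collins and Śniady, 2006; Nica and Speicher, 2006, Lecture 14).

**Lemma 2.1.** *(a) Let $(x_i,u_i)$ and $(\tau_k,o_k)$ be the eigenpairs of $S$ and $\Sigma$. The measure $p^{-1}\sum_{i,k}(u_i'o_k)^2\delta_{(x_i,\tau_k)}$ converges weakly in probability to the law of a pair $(x,\tau)$ with $\tau\sim H$. Write $\langle\cdot\rangle$ for expectation under this law. Then*
$$\Big\langle\frac{\lambda}{x+\lambda}\,\Big|\,\tau\Big\rangle=\frac{\mu}{\tau+\mu}\qquad\text{whenever }\ \lambda=\mu\{1-\gamma q(\mu)\}>0. \tag{2.2}$$

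*(b) Put $\xi=\xi(x)=\langle\tau\mid x\rangle\in[a,b]$. Let $w(\zeta)=1-\gamma-\gamma\zeta\langle(x-\zeta)^{-1}\rangle$ for $\operatorname{Im}\zeta>0$, and let $w$ be its boundary value at $x$. If $\gamma\ne1$ and $x>0$, then $\xi=x/|w|^2$, and the law of $\tau$ given $x$ has density $\gamma x\tau/|w\tau-x|^2$ with respect to $H$.*

*(c) Let $j/p\to t\in(0,1]$. For jointly orthogonally invariant matrices, passing to the leading $j\times j$ blocks multiplies the limiting joint free cumulants of order $k$ by $t^{k-1}$. In particular, the spectrum of $\Sigma_j$ has a limit $H_t$, and $A_{H_t}(q)=A_H(tq)$.*

We write $\langle\cdot\rangle_t$ when $(H,\gamma)$ is replaced by $(H_t,\gamma t)$, including in the definition of $\xi$. The law $H_t$ has the same mean as $H$ and $t$ times its variance. For convex $g$ we have $\operatorname{tr}g(\Sigma_j)\le\sum_{i\le j}g(\Sigma)_{ii}$, so $\langle g(\tau)\rangle_t\le\langle g(\tau)\rangle$.

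If a $j\times j$ random matrix $X$ has an orthogonally invariant law and $\|X\|=O_p(1)$, then
$$X_{jj}-j^{-1}\operatorname{tr}X\xrightarrow{p}0\qquad(j\to\infty). \tag{2.3}$$
Thus $\sigma_j^{-2}=(\Sigma_j^{-1})_{jj}\to\langle1/\tau\rangle_t$. Since $\sum_j\log\sigma_j^2=\log|\Sigma|$, bounded convergence gives
$$\int_0^1\log\langle1/\tau\rangle_t\,dt=-\langle\log\tau\rangle. \tag{2.4}$$

## 3 The optimal sequential estimator

Set aside $n_2=\lceil\sqrt n\rceil$ observations. Let $S^{(2)}$ be their sample covariance matrix, and let $S^{(1)}$ be that of the others. For each $j$ put
$$\hat\Omega^{(j)}=\sum_\Pi\frac{\operatorname{tr}\Pi}{\operatorname{tr}(\Pi S^{(2)}_j)}\,\Pi,$$
where $\Pi$ runs over the eigenprojections of $S_j^{(1)}$. This is the sample-splitting form of eigenvalue shrinkage (Abadir et al., 2014; Lam, 2016), applied to the first $j$ variables. We keep only its last column and define the sequential estimator $\hat\Sigma_{\rm SEQ}$ by
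$$\hat\sigma_j^2=1/\hat\Omega^{(j)}_{jj},\qquad \hat\phi_{j,k}=-\hat\Omega^{(j)}_{kj}/\hat\Omega^{(j)}_{jj}\quad(k<j).$$
It is almost surely positive definite and uses no knowledge of $H$, $a$ or $b$.

### 3.1 Asymptotic properties

Define
$$R_{\rm all}=\Big\langle\log\frac\xi\tau\Big\rangle,\qquad R_{\rm seq}=\int_0^1r(t)\,dt,\qquad r(t)=\log\frac{\langle1/\tau\rangle_t}{\langle1/\xi\rangle_t}.$$

The lower bound rests on the stability of the posterior mean under conditioning on very unlikely events. Call events $\mathcal E_p$, determined by $(\Sigma,Y)$, *mild* if
$$\log P(\mathcal E_p)=o(p^2)\qquad\text{and}\qquad P(\|S\|\le K\mid\mathcal E_p)\to1.$$
The whole space is mild. Write $P_*$ and $E_*$ for probability and expectation given $\mathcal E_p$. The next two lemmas hold for mild events and $J/p\to t\in(0,1]$, also along subsequences.

**Lemma 3.1.** *Let $f$ be continuous, and let $I\subset\{1,\dots,J\}$ be deterministic with $\liminf|I|/p>0$. In $P_*$-probability,*
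$$\frac1{|I|}\sum_{i\in I}f(S_J)_{ii}\to\langle f(x)\rangle_t,\qquad \frac1J\operatorname{tr}\{f(S_J)\Sigma_J\}\to\langle f(x)\xi\rangle_t.$$

**Lemma 3.2.** *Let $M^{(J)}=E_*[\Sigma_J\mid Y_J]$. For every continuous $g:[0,\infty)\to[a,b]$,*
$$\limsup J^{-1}E_*\|M^{(J)}-g(S_J)\|_1\le\langle|g(x)-\xi|\rangle_t.$$

The proofs are in A.1 and A.2. The right side in Lemma 3.2 can be made arbitrarily small by the choice of $g$.

**Theorem 3.1.** *(i) Let $\mathcal F_p$ be a family of $\exp\{o(p^2)\}$ estimators, each sequential for some ordering of the variables. The family may depend on $\Lambda$. For every $\varepsilon>0$,*
$$P\Big(\min_{\hat\Sigma\in\mathcal F_p}p^{-1}KL(\Sigma,\hat\Sigma)> R_{\rm seq}-\varepsilon\Big)\to1.$$
*For families of arbitrary estimators, the same holds with $R_{\rm all}$ in place of $R_{\rm seq}$.*

*(ii) In probability, $p^{-1}KL(\Sigma,\hat\Sigma_{\rm SEQ})\to R_{\rm seq}$ and $p^{-1}KL(\Sigma,(\hat\Omega^{(p)})^{-1})\to R_{\rm all}$.*

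*Proof.* (i) By the union bound and permutation invariance, it suffices to find $c>0$ such that, for large $p$ and every sequential $\hat\Sigma$, the event
$$\mathcal E_p=\{KL(\Sigma,\hat\Sigma)\le p(R_{\rm seq}-\varepsilon),\ \|S\|\le K\}$$
has probability at most $e^{-cp^2}$. If there is no such $c$, then these events are mild for some estimators along a subsequence.

Let $I=\{J_0+1,\dots,J\}$ with $J/p\to t$ and $J_0/p\to t_0<t$. The sum $\sum_{j\in I}\ell_j$ is affine in $\Sigma_J$, with coefficients determined by $Y_J$. Its conditional expectation is therefore obtained by substituting $M=M^{(J)}$ for $\Sigma_J$. Apply the inequality in (2.1) to $M$, and then the arithmetic–geometric mean inequality:
$$E_*\Big[\sum_{j\in I}\ell_j\,\Big|\,Y_J\Big]\ge-\log\big|(M^{-1})_{II}\big|\ge-|I|\log\Big\{\frac1{|I|}\sum_{i\in I}(M^{-1})_{ii}\Big\}.$$
We have $\|M^{-1}-g(S_J)^{-1}\|_1\le a^{-2}\|M-g(S_J)\|_1$. By Lemmas 3.1 and 3.2, the average in braces tends to $\langle1/\xi\rangle_t$.

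Use this bound on the blocks between the points $t_l=(l+u)/k$, $l=0,\dots,k-1$, where $u\in(0,1)$. Use $\ell_j\ge\log a$ for the remaining indices. Averaging over $u$ and letting $k\to\infty$ gives
$$\liminf p^{-1}E_*\sum_j\ell_j\ge-\int_0^1\log\langle1/\xi\rangle_t\,dt.$$
By (2.4), $\liminf p^{-1}E_*KL\ge R_{\rm seq}$. This contradicts the definition of $\mathcal E_p$.

For arbitrary estimators, use instead $E_*[KL\mid Y]\ge\log|M^{(p)}|-\log|\Sigma|$. By the two lemmas, $p^{-1}E_*\log|M^{(p)}|\to\langle\log\xi\rangle$.

(ii) Define $\tilde\Omega^{(j)}$ like $\hat\Omega^{(j)}$, with $\Sigma_j$ in place of $S_j^{(2)}$. Its eigenvalues lie in $[1/b,1/a]$. Given $\Sigma$ and $S^{(1)}$, each ratio $\operatorname{tr}(\Pi S_j^{(2)})/\operatorname{tr}(\Pi\Sigma_j)$ is a convex combination of $\chi^2_{n_2}/n_2$ variables, and at most $p^2$ such variables occur in total. Hence $\max_j\|\hat\Omega^{(j)}-\tilde\Omega^{(j)}\|\to0$ in probability. Writing $\tilde\Omega=\tilde\Omega^{(j)}$, we get, uniformly in $j$,
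$$\ell_j=\frac{(\tilde\Omega\Sigma_j\tilde\Omega)_{jj}}{\tilde\Omega_{jj}}-\log\tilde\Omega_{jj}-1+o_p(1).$$
The main term is bounded.

Let $j/p\to t>0$. Since $\operatorname{tr}(\tilde\Omega\Sigma_j\tilde\Omega)=\operatorname{tr}\tilde\Omega$, (2.3) shows that the main term is $-\log(j^{-1}\operatorname{tr}\tilde\Omega)+o_p(1)$. For continuous $f$,
$$j^{-1}\operatorname{tr}\tilde\Omega\ge j^{-1}\operatorname{tr}\{2f(S_j^{(1)})-f(S_j^{(1)})^2\Sigma_j\}\xrightarrow{p}\langle2f-\xi f^2\rangle_t.$$
Let $f$ approximate $1/\xi$ and integrate over $t$. By bounded convergence and (2.4), $p^{-1}KL\le R_{\rm seq}+o_p(1)$. Part (i) gives the reverse inequality.

For $j=p$ we have $\operatorname{tr}(\Sigma\tilde\Omega)=p$ and, for positive $f$,
$$-\log|\tilde\Omega|\le\operatorname{tr}\{f(S^{(1)})\Sigma\}-\log|f(S^{(1)})|-p.$$
The same approximation proves the second limit. □

The minimum in (i) is taken with $\Sigma$ known. It therefore covers cross-validation over finite grids, a separate tuning parameter for each regression, and a search over all $p!$ orderings. The exponent $o(p^2)$ cannot be replaced by $O(p^2)$, because $O(p^2)$ bits describe $\Sigma$ to any fixed accuracy.

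### 3.2 The optimal penalizing parameter

Now let $\hat\phi_j=(Y_{j-1}'Y_{j-1}+\lambda_jI)^{-1}Y_{j-1}'y_{(j)}$, where $y_{(j)}$ is the $j$-th column of $Y$. Let $L_{\rm ridge}$ be the infimum of the loss over all $\lambda_j>0$ and $\hat\sigma_j^2>0$, chosen with knowledge of $\Sigma$ and $Y$. It bounds from below the loss of the estimator of Chanohara et al. under every tuning rule.

For $\mu>0$ such that $\lambda:=\mu\{1-\gamma t\langle\tau/(\tau+\mu)\rangle_t\}>0$, put
$$Q_t(\mu)=\frac{\langle\tau(\tau+\mu)^{-2}\rangle_t}{\langle(\tau+\mu)^{-1}\rangle_t^2\,\{1-\gamma t\langle\tau^2(\tau+\mu)^{-2}\rangle_t\}}.$$

**Theorem 3.2.** *If $j/p\to t>0$ and $\lambda_j/n\to\lambda$, then $v_j'\Sigma_jv_j\to Q_t(\mu)$ in probability. Moreover,*
$$p^{-1}L_{\rm ridge}\xrightarrow{p}R_{\rm ridge}:=\int_0^1\log\big\{\langle1/\tau\rangle_t\inf_\mu Q_t(\mu)\big\}\,dt.$$

*Proof.* Block inversion gives $v_j=f(S_j)e_j/f(S_j)_{jj}$, where $e_j$ is the last unit vector and $f(x)\propto(x+\lambda_j/n)^{-1}$. By (2.3) and Lemma 2.1,
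$$v_j'\Sigma_jv_j\xrightarrow{p}\frac{\langle\xi f^2\rangle_t}{\langle f\rangle_t^2}. \tag{3.1}$$
Take $f=\lambda/(x+\lambda)$. Equation (2.2) and its derivative give
$$\langle f\rangle_t=\mu\langle(\tau+\mu)^{-1}\rangle_t,\qquad \langle\xi f^2\rangle_t=\mu^2\langle\tau(\tau+\mu)^{-2}\rangle_t\frac{d\mu}{d\lambda}.$$
Since $d\lambda/d\mu=1-\gamma t\langle\tau^2(\tau+\mu)^{-2}\rangle_t$, the limit is $Q_t(\mu)$.

For $\gamma t\ne1$ the convergence is uniform in $\lambda>0$. Indeed, with probability tending to one, the nonzero eigenvalues of $S_j$ lie in a fixed interval $[c,K]$ with $c>0$. If $\gamma t<1$, use $f=(1+\lambda)/(x+\lambda)$ on $[c,K]$. If $\gamma t>1$, use $f=\lambda/(x+\lambda)$ on $\{0\}\cup[c,K]$. Each family is relatively compact in the supremum norm, with $\langle f\rangle_t$ bounded away from zero.

Finally, (2.1) gives $L_{\rm ridge}=\sum_j\inf_{\lambda_j}\log(v_j'\Sigma_jv_j/\sigma_j^2)$. Each term lies in $[0,\log\kappa]$, as one sees by letting $\lambda_j\to\infty$. Bounded convergence finishes the proof. □

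The optimal parameter is thus $\lambda_j=n\lambda$, where $\mu$ minimizes $Q_{j/p}$, possibly in a boundary limit.

The residual variance needs a correction. Equation (2.2) also gives $\langle xf^2\rangle_t=(\lambda/\mu)^2\langle\xi f^2\rangle_t$. Hence the residual sum of squares divided by $n$ underestimates the optimal $\hat\sigma_j^2$ by the factor $(\lambda/\mu)^2$, familiar from generalized cross-validation.

## 4 Comparison with eigenvalue shrinkage

Theorem 3.1 gives $R_{\rm all}\le R_{\rm seq}$. The Cauchy–Schwarz inequality in (3.1) gives
$$Q_t(\mu)\ge1/\langle1/\xi\rangle_t, \tag{4.1}$$
so $R_{\rm seq}\le R_{\rm ridge}$.

### 4.1 When nothing is lost

We say that $H$ is *of inverse Wishart type* if $1/A_H(q)=k_0+k_1q$. The endpoint values of $A_H$ force $k_0>0$ and $k_1\ge0$. If $k_1=0$, then $H$ is a point mass. Otherwise $1/\tau$ has the Marchenko–Pastur law with mean $k_0+k_1$ and ratio $k_1/(k_0+k_1)$. This follows from (2.2) applied to a point mass.

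Since $\sigma_j^2\to A_H(t)$, the condition says that the reciprocal residual variances are asymptotically linear in $j$.

**Lemma 4.1.** *The function $\xi$ is almost surely affine if and only if $H$ is of inverse Wishart type. For each $t\in(0,1]$, $H_t$ is of this type if and only if $H$ is.*

*Proof.* By (2.2), $\langle x/(x+\lambda)\rangle=q$ and $\langle\lambda\xi/(x+\lambda)\rangle=\mu q=(1-q)A_H(q)$. Also $\lambda q=(1-\gamma q)\mu q$. Stieltjes transforms determine measures, so $\xi=\alpha x+\beta$ if and only if
$$A_H(q)(1-\alpha+\alpha\gamma q)=\beta\qquad\text{for }0<q<\min(1,1/\gamma).$$
This identity forces $\beta\ne0$, and then $1/A_H$ is affine by analyticity. Conversely, if $1/A_H=k_0+k_1q$, the identity holds with $\beta=1/(k_0+k_1/\gamma)$ and $\alpha=\beta k_1/\gamma$. The last claim follows from $A_{H_t}(q)=A_H(tq)$ and analyticity. □

**Theorem 4.1.** *If $H$ is of inverse Wishart type, then $R_{\rm all}=R_{\rm seq}=R_{\rm ridge}$. Otherwise $R_{\rm all}<R_{\rm seq}<R_{\rm ridge}$. In all cases,*
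$$R_{\rm seq}-R_{\rm all}\ge\frac{\operatorname{Var}(x)}{16\,b^2K^2}\,\min_{\alpha,\beta}\big\langle(\xi-\alpha x-\beta)^2\big\rangle. \tag{4.2}$$

*Proof.* Suppose $\xi=\alpha x+\beta$. The loss per variable of $\alpha S+\beta I$ tends to $R_{\rm all}$. Its Cholesky coefficients are ridge coefficients with $\lambda_j=n\beta/\alpha$, understood as a limit if $\alpha=0$. Hence $R_{\rm ridge}\le R_{\rm all}$, and all three limits agree.

Suppose $H$ is not of inverse Wishart type, and let $\gamma t\ne1$. The infimum of (3.1) is attained in the closure of the family used in Theorem 3.2. Equality in (4.1) would make the minimizing $f$ proportional to $1/\xi$. Then $\xi$ would be affine for $(H_t,\gamma t)$, contrary to Lemma 4.1. Thus $R_{\rm seq}<R_{\rm ridge}$.

It remains to prove (4.2), which gives the other strict inequality by Lemma 4.1. Take $P_*=P$ and $M=M^{(p)}$. Let $N$ be the sequential estimator whose $j$-th regression is the last regression of $M^{(j)}$. For it, $E\ell_j=-E\log\{(M^{(j)})^{-1}\}_{jj}$. Lemma 3.2 and (2.3) give
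$$p^{-1}E\,KL(\Sigma,N)\to R_{\rm seq},\qquad p^{-1}E\,KL(\Sigma,M)\to R_{\rm all}. \tag{4.3}$$
The difference of the two risks is $E\,KL(M,N)$.

Let $J=\lfloor p/2\rfloor$. The leading block $N_J$ is a function of $Y_J$, and $E[M_J\mid Y_J]=M^{(J)}$. Therefore
$$E\,KL(M,N)\ge E\,KL(M_J,N_J)\ge E\,KL(M_J,M^{(J)})\ge\frac{E\|M_J-M^{(J)}\|_F^2}{2b^2}.$$
The last step uses the strong convexity of $-\log\det$ on positive definite matrices of norm at most $b$.

By orthogonal invariance, $M^{(J)}$ commutes with $S_J$. On $\{\|S\|\le K\}$ it follows that
$$\|S_JM_J-M_JS_J\|_F\le K\|M_J-M^{(J)}\|_F.$$

We compute the limit of this commutator. For centered self-adjoint $U,V$ and a normalized trace $\varphi$, the moment–cumulant formula gives
$$\varphi(|UV-VU|^2)=2\{\varphi(U^2V^2)-\varphi(UVUV)\}=2(D_4+D_2).$$
Here $D_2=\varphi(U^2)\varphi(V^2)-\varphi(UV)^2$, and $D_4$ is the free cumulant of $(U,U,V,V)$ minus that of $(U,V,U,V)$.

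By Lemma 3.2, $(S,M)$ has the commuting limit $(x,\xi)$. For this pair, after centering,
$$-D_4=D_2=\operatorname{Var}(x)\min_{\alpha,\beta}\langle(\xi-\alpha x-\beta)^2\rangle.$$
Compression multiplies $D_2$ by $t^2$ and $D_4$ by $t^3$. At $t=1/2$ we obtain
$$p^{-1}\|S_JM_J-M_JS_J\|_F^2\to2t^3(1-t)D_2=D_2/8.$$
This proves (4.2). □

When $k_1>0$, the optimal penalty found above is $\lambda_j\sim p/k_1$. The fixed-$p$ parameter of Chanohara et al.,
$$\lambda_{j*}=\frac{\sigma_j^2\operatorname{tr}\Sigma_{j-1}^{-1}}{\phi_j'\Sigma_{j-1}^{-1}\phi_j},$$
has the same limit. To see this, put $m_k=(\Sigma_j^{-k})_{jj}$. Block inversion gives $\phi_j'\Sigma_{j-1}^{-1}\phi_j=(m_1m_3-m_2^2)/m_1^3$. By (2.3) and the first three Marchenko–Pastur moments, this tends to $k_1t$. The numerator of $\lambda_{j*}$ is asymptotic to $j$, so $\lambda_{j*}/p\to1/k_1$.

### 4.2 How much can be lost

In this subsection and in A.3 and A.4, $c$ and $C$ denote positive absolute constants. Define
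$$\chi(\theta)=\frac{(\theta-1)^2}{\theta+1},\qquad \psi(H,\gamma)=\big\langle\min\{\gamma,\chi(\tau)\}\big\rangle,\qquad \Psi=\min_{s\in[a,b]}\big\langle\min\{\gamma,\chi(\tau/s)\}\big\rangle.$$
The function $\chi$ is convex, and $\chi(\theta)\ge\theta-3$. The quantity $\Psi$ resembles the ideal risk of Donoho and Johnstone (1994): each eigenvalue is either pooled with the others or estimated at cost $\gamma$.

Put $G=\langle1/\tau\rangle-\langle1/\xi\rangle$, and let $G_t$ be the same quantity for $(H_t,\gamma t)$. Then
$$r(t)=-\log\{1-G_t/\langle1/\tau\rangle_t\}. \tag{4.4}$$

**Lemma 4.2.** *$R_{\rm all}\ge c\Psi$.*

**Lemma 4.3.** *If $H$ is supported in $[a_0,\infty)$ with $0<a_0\le1$, then $G\le C\psi(H,\gamma)/a_0$. If $\gamma\le1/100$, then also $R_{\rm all}\le C\psi(H,\gamma)$.*

The proofs are in A.3 and A.4.

**Theorem 4.2.** *For every $\gamma>0$ and every $H$ on $[a,b]$,*
$$c\Psi\le R_{\rm all}\le R_{\rm seq}\le C(1+\log\kappa)\Psi.$$
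*In particular, $R_{\rm seq}\le C(1+\log\kappa)R_{\rm all}$.*

*Proof.* Only the last inequality in the display remains. Rescale so that $s=1$ attains $\Psi$. Then $a\ge1/\kappa$. We may assume $\Psi>0$, since otherwise $H$ is a point mass.

We first show that
$$\psi(H_t,\gamma t)\le2\psi(H,\gamma). \tag{4.5}$$
Replace by $1$ all eigenvalues with $\chi(\tau)>\gamma$. Let $\varepsilon$ be their mass and $H^0$ the resulting law, so that $\psi(H,\gamma)=\gamma\varepsilon+\int\chi\,dH^0$. By the rank inequality, the distribution functions of $H_t$ and $H^0_t$ differ by at most $\varepsilon/t$. The function $\min(\gamma t,\chi)$ has total variation at most $2\gamma t$. Thus $\psi(H_t,\gamma t)\le2\gamma\varepsilon+\int\chi\,dH^0_t$, and convexity of $\chi$ gives (4.5).

Put $\bar\gamma=\min(\gamma,1)$. We always have $r(t)\le\log\kappa$. For $\gamma<1$, letting $\mu\to0$ in (4.1) gives $r(t)\le-\log(1-\gamma)$. Hence
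$$r(t)\le2\bar\gamma(1+\log\kappa).$$
Let $\delta=C_1\Psi/\bar\gamma$ for a large absolute constant $C_1\ge48$. The values of $t$ outside $[\delta,1-\delta]$ contribute at most $4C_1(1+\log\kappa)\Psi$ to $R_{\rm seq}$.

Now let $\delta\le t\le1-\delta$, and let $\eta$ be the mass of $H$ outside $[1/2,2]$. There $\chi\ge1/6$, so $\eta\le6\Psi/\bar\gamma\le\delta/8$. By interlacing, $H_t$ has mass at most $1/8$ above $2$. Thus $\langle1/\tau\rangle_t\ge1/4$.

Also $\Sigma\succeq\frac12\Pi$ for a Haar projection $\Pi$ of asymptotic relative rank $1-\eta$. For $t<1-\eta$, the limiting spectrum of the leading block of $\Pi$ lies above $\{\sqrt{(1-t)(1-\eta)}-\sqrt{t\eta}\}^2$ (Wachter, 1980). Since $\eta\le(1-t)/8$, the support of $H_t$ lies above $\max\{(1-t)/6,1/\kappa\}$. Lemma 4.3 and (4.5) give
$$\frac{G_t}{\langle1/\tau\rangle_t}\le\frac{C\Psi}{\max(1-t,1/\kappa)},$$
with $C$ independent of $C_1$. The right side is at most $C/C_1\le1/2$. By (4.4), $r(t)$ is at most twice the right side, whose integral over $(0,1)$ is $C\Psi(1+\log\kappa)$. □

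**Theorem 4.3.** *Let $\kappa>1$.*

*(i) For every $\gamma\le1/100$, there is a two-point law $H$ with $b/a=\kappa$ such that $R_{\rm seq}\ge c(1+\log\kappa)R_{\rm all}>0$.*

*(ii) For every $\gamma>0$, there is a two-point law $H$ with $b/a=\kappa$ such that*
$$R_{\rm ridge}\ge c\,\frac{\kappa-1-\log\kappa}{\gamma}\,R_{\rm seq}>0.$$

*Proof.* Positivity follows from Lemma 4.2.

(i) Give mass $1/\kappa$ to the point $1/\kappa$ and the remaining mass to $1$. Lemma 4.3 gives $R_{\rm all}\le C\gamma/\kappa$. Since $R_{\rm seq}\ge R_{\rm all}$, we may assume that $\kappa$ is large.

Let $t\ge1/2$. By interlacing, $H_t$ is a mixture of a point mass at $1$, with weight $1-1/(\kappa t)\ge1/2$, and another law. Since $H_t$ and $H$ have the same mean, that law has mean $1-t+t/\kappa$.

Put $g(u)=(1-2u)_+^2/u$. Both $g(u)$ and $1/u-g(u)$ are convex. Jensen's inequality gives
$$\langle g(\tau)\rangle_t\ge\kappa^{-1}g(1-t+t/\kappa),\qquad \langle g(\xi)\rangle_t\ge\langle g(\tau)\rangle_t-G_t.$$
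With $\theta=\tau/\xi$ we have $G_t=\langle\xi^{-1}(\theta-1)^2/\theta\rangle_t$. Keep only the event $\{\tau=1,\ \xi\le1/2\}$ and use the density bound (A.1) from A.3, with $\gamma t$ in place of $\gamma$. This gives
$$G_t\ge\frac{\gamma t}{8}\langle\xi^{-1};\,\xi\le1/2\rangle_t\ge\frac\gamma{16}\langle g(\xi)\rangle_t.$$
Hence $G_t\ge(\gamma/17)\langle g(\tau)\rangle_t$. Since $\langle1/\tau\rangle_t\le\langle1/\tau\rangle\le2$, (4.4) yields
$$R_{\rm seq}\ge\frac{\gamma}{34\kappa}\int_{1/\kappa}^{1/2}g(u)\,du\ge\frac{\gamma}{34\kappa}\{\log(\kappa/2)-2\}.$$

(ii) Give mass $\varepsilon$ to $\kappa$ and the remaining mass to $1$, and let $\varepsilon\to0$. Lemma 4.3 with $a_0=1$ and (4.5) give $G_t\le C\gamma\varepsilon$. Also $\langle1/\tau\rangle_t\ge1/\langle\tau\rangle\to1$. Thus $R_{\rm seq}\le C\gamma\varepsilon$ for small $\varepsilon$.

Put $V=\operatorname{Var}(\tau)=O(\varepsilon)$ under $H$, $y=1/(1+\mu)$ and $g(\tau)=(\tau+\mu)^{-1}/\langle(\tau+\mu)^{-1}\rangle_t-1$. Then $\langle g\rangle_t=0$ and $|g'|\le\kappa y$ on $[1,\kappa]$. Therefore
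$$\langle\tau(1+g)^2\rangle_t\ge\max\{1,\ \langle\tau\rangle-2\kappa tVy\}.$$
It follows that
$$Q_t(\mu)\ge\langle\tau(1+g)^2\rangle_t(1+\gamma ty^2)\ge\langle\tau\rangle-2\kappa tVy+\gamma ty^2\ge\langle\tau\rangle-\kappa^2V^2/\gamma.$$
By (2.4), $R_{\rm ridge}\ge\varepsilon(\kappa-1-\log\kappa)-O(\varepsilon^2)$. A small enough $\varepsilon$ gives the claim. □

## 5 The case of an unknown mean

Suppose the rows of $Y$ have a fixed unknown mean. Let $W$ be an $n\times(n-1)$ matrix whose orthonormal columns are orthogonal to $(1,\dots,1)'$. Then $W'Y$ has $n-1$ independent $N_p(0,\Sigma)$ rows, and its first $j$ columns depend only on $Y_j$. Applied to $W'Y$, the sequential estimators above remain sequential, and all the limits are unchanged. The lower bounds also remain valid, because they hold even when the mean is known.

## 6 Discussion

A sequential estimator cannot use later variables to revise its estimate for earlier ones. For Haar distributed eigenvectors, this costs a loss of order $p$ exactly when the optimal eigenvalue shrinkage is nonlinear. Neither tuning nor reordering recovers that loss. With the right shrinkage in each regression, the cost is at most a factor logarithmic in the condition number, whereas with ridge regression it can be linear. The extreme ratios in Theorem 4.3 occur for spiked spectra, where all three losses are small.

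The results do not cover matrices with structure in the given coordinates, such as a banded Cholesky factor, where sequential methods can beat eigenvalue shrinkage. They also do not cover averages over orderings, which are not sequential. The best constant in Theorem 4.2 and the extension to non-normal data remain open.

## Appendix

### A.1 Proof of Lemma 3.1

Under $P$, the limits follow from Lemma 2.1 and (2.3). It suffices to transfer them to $P_*$ for polynomial $f$.

Write $Y=Z\Lambda^{1/2}O'$, where $Z$ has independent standard normal entries. We may take $O$ to be Haar on $SO(p)$. On $\{\|S\|\le K\}$, both statistics are $O(p^{-1/2})$-Lipschitz functions of $(Z/\sqrt p,O)$ in the Frobenius norm. Extend them to the whole space with the same Lipschitz constant.

The law of $(Z/\sqrt p,O)$ satisfies a logarithmic Sobolev inequality with constant $O(1/p)$ (Meckes, 2019, Chapter 5). So each extension deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2p^2}$. The means converge to the stated limits, because the extensions equal the statistics with probability tending to one. Dividing the tail bound by $P(\mathcal E_p)=e^{-o(p^2)}$ finishes the proof. □

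### A.2 Proof of Lemma 3.2

We drop the subscript $J$ from $\Sigma$, $S$ and $Y$. By duality, it suffices to show that
$$\limsup J^{-1}E_*\operatorname{tr}[B\{\Sigma-g(S)\}]\le\langle|g-\xi|\rangle_t$$
for symmetric matrices $B=B(Y)$ with $\|B\|\le1$.

*Step 1: extra observations.* This step is in the spirit of the pinning argument of Montanari (2008). Put $h=-\log P(\mathcal E_p)$ and $m=\lceil\sqrt{h+1}\,\rceil=o(p)$. Append $m$ further $N_J(0,\Sigma)$ rows, conditionally independent of everything else given $\Sigma$.

The relative entropy of $P_*$ with respect to $P$ is $h$. By the chain rule, there is an $i<m$ with the following property. Let $\mathcal G$ be generated by the first $n+i$ rows, and let $y$ be the next row. Its conditional densities $\pi_*$ and $\pi$ given $\mathcal G$, under $P_*$ and $P$, satisfy
$$E_*\int\pi_*\log(\pi_*/\pi)\le h/m=o(p).$$

Let $\tilde S$ be the sum of the outer products of the first $n+i$ rows, divided by $n$. With probability tending to one, $\|\tilde S\|\le2K$. Since $\tilde S-S$ has rank $o(p)$, polynomial approximation gives $\|f(\tilde S)-f(S)\|_1=o_p(p)$ for continuous $f$. Thus Lemma 3.1 also applies to $\tilde S$.

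Partition $[0,2K]$ into finitely many intervals of length at most $\varepsilon$, using cut points that are not atoms of $x$. Let $I_1,\dots,I_L$ be the intervals of positive limiting mass. Let $\Pi_l$ be the corresponding spectral projections of $\tilde S$, with ranks $d_l$.

We work on a $\mathcal G$-measurable event, of $P_*$-probability tending to one, on which $\|\tilde S\|\le2K$, each $d_l$ is of order $p$, and $J-\sum_ld_l=o(p)$. Its complement contributes $o(p)$. Let $\mathcal K$ be the product of the rotation groups of the ranges of the $\Pi_l$. The set
$$\mathcal A=\{y:\ |y|^2\le2bJ,\ \ |\Pi_ly|^2\le2bd_l\ \text{ for all }l\}$$
is invariant under $\mathcal K$, and $P_*(y\in\mathcal A)\to1$.

*Step 2: the density $\pi$ is nearly invariant.* We claim that
$$\pi(Uy)\le e^{n\delta(\varepsilon)/a}\pi(y)\qquad(y\in\mathcal A,\ U\in\mathcal K),$$
where $\delta(\varepsilon)$ does not depend on $p$ and tends to zero with $\varepsilon$.

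By orthogonal invariance, $\pi(y)\propto e^{n\Phi(z)}$. Here $z$ is the decreasing vector of eigenvalues of $\tilde S+yy'/n$, and
$$\Phi(z)=\frac1n\log E\Big[|\Sigma|^{-(n+i+1)/2}\exp\Big\{-\frac n2\sum_kz_k(\Sigma^{-1})_{kk}\Big\}\Big].$$
This function is symmetric and convex, and its partial derivatives lie in $[-1/(2a),0]$. At a decreasing vector its gradient is therefore decreasing. Let $\tilde z$ be the vector corresponding to $Uy$. Summation by parts along the segment from $z$ to $\tilde z$ gives
$$|\Phi(z)-\Phi(\tilde z)|\le\frac1a\max_k\Big|\sum_{l\le k}(z_l-\tilde z_l)\Big|.$$

Put $D(u)=\#\{k:z_k>u\}-\#\{k:\tilde z_k>u\}$. Both vectors interlace the spectrum of $\tilde S$ from above, so $|D|\le1$. Also $D$ vanishes outside a fixed bounded interval.

The difference $\operatorname{tr}(\tilde S+yy'/n)^k-\operatorname{tr}\tilde S^k$ is a fixed polynomial in the bounded quantities $y'\tilde S^ly/n$, $l<k$. Replacing $y$ by $Uy$ changes each of these by $O(\varepsilon)$. Hence $|\int u^{k-1}D(u)\,du|\le C_k\varepsilon$ for each $k\ge1$.

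The indicators of half-lines form a compact set in $L^1$ of the bounded interval. Approximating them by polynomials gives
$$\sup_s\Big|\int_s^\infty D(u)\,du\Big|\le\delta(\varepsilon)$$
for some $\delta(\varepsilon)\to0$. This integral equals $\sum_l(z_l-s)_+-\sum_l(\tilde z_l-s)_+$. Since $\sum_{l\le k}z_l=\min_s\{ks+\sum_l(z_l-s)_+\}$, all partial sums of $z$ and $\tilde z$ differ by at most $\delta(\varepsilon)$. The claim follows.

*Step 3: averaging $B$.* Let $\Pi=\sum_l\Pi_l$ and $B_0=\Pi B\Pi$. The average of $U'B_0U$ over $\mathcal K$ is $\bar B=\sum_l\beta_l\Pi_l$, where $\beta_l=\operatorname{tr}(B\Pi_l)/d_l\in[-1,1]$. Put
$$T(y)=1_{\mathcal A}(y)\,y'(B_0-\bar B)y.$$

Fix $y\in\mathcal A$ and let $U$ be Haar on $\mathcal K$. The components $\Pi_lUy$ are independent and uniform on spheres of squared radius at most $2bd_l$. On this product of spheres, $T$ has mean zero and is $O(\sqrt p)$-Lipschitz. The logarithmic Sobolev inequality for spheres tensorizes, so $E_Ue^{sT(Uy)}\le e^{Cs^2p}$, with $C$ depending only on $b$. By Step 2,
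$$\int e^{sT}\pi\le1+\exp\{n\delta(\varepsilon)/a+Cs^2p\}.$$

Apply the entropy inequality
$$s\int T\pi_*\le\int\pi_*\log(\pi_*/\pi)+\log\int e^{sT}\pi$$
with $s=\sqrt{\delta(\varepsilon)}$. By Step 1, $\limsup p^{-1}E_*T\le O(\sqrt{\delta(\varepsilon)})$.

Under $P_*$, the row $y$ is still $N_J(0,\Sigma)$ given $\Sigma$ and $\mathcal G$. Since $P_*(y\in\mathcal A)\to1$, $E_*|y|^4=O(p^2)$ and $B-B_0$ has rank $o(p)$, we get
$$E_*T=E_*\operatorname{tr}\{(B-\bar B)\Sigma\}+o(p).$$

Finally, Lemma 3.1 gives
$$J^{-1}\operatorname{tr}(\bar B\Sigma)=\sum_l\beta_l\langle\xi;\,x\in I_l\rangle_t+o_p(1).$$
It also gives $J^{-1}\operatorname{tr}\{Bg(S)\}=\sum_l\beta_l\langle g;\,x\in I_l\rangle_t+o_p(1)$, up to an error bounded by the modulus of continuity of $g$ at $\varepsilon$. The two sums differ by at most $\langle|g-\xi|\rangle_t$. Let $\varepsilon\to0$. □

### A.3 Proof of Lemma 4.2

Put $\theta=\tau/\xi$ and $l(\theta)=\theta-1-\log\theta$. Since $\langle\theta\rangle=1$, we have $R_{\rm all}=\langle l(\theta)\rangle$. We use the elementary bounds
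$$l(\theta)\ge\frac{(\theta-1)^2}{2\max(\theta,1)}\ge\frac{\chi(\theta)}2,\qquad l(\theta)\ge\tfrac13\min(1,\log^2\theta).$$

*The case $\gamma\le1/2$.* For $\operatorname{Im}\zeta>0$, the Marchenko–Pastur equation says that $z=\zeta/w(\zeta)$ lies in the upper half-plane and that $w(\zeta)=1-\gamma\langle\tau/(\tau-z)\rangle$. Taking imaginary parts in $\zeta=zw(\zeta)$ gives $\gamma\langle\tau^2/|\tau-z|^2\rangle<1$. By Cauchy–Schwarz, $|w-1|\le\sqrt\gamma$. The conditional density in Lemma 2.1(b) therefore satisfies
$$\frac{\gamma x\tau}{|w\tau-x|^2}=\frac{\gamma\theta}{|\theta-\bar w|^2}\ge\frac{\gamma\theta}{2\{(\theta-1)^2+\gamma\}}. \tag{A.1}$$

Put $d(u,v)=\min\{\gamma,\log^2(u/v)\}$, and let $\tilde\tau\sim H$ be independent of $(x,\tau)$. For $\theta\ge1$, the product of $l(\theta)$ and (A.1) is at least $\frac18\min\{\gamma,(\theta-1)^2\}$. Together with the second elementary bound, this gives
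$$\langle d(\tilde\tau,\xi);\,\tilde\tau\ge\xi\rangle\le8R_{\rm all},\qquad\langle d(\tau,\xi)\rangle\le3R_{\rm all}.$$
On $\{\tilde\tau\ge\tau\}$ we have $d(\tilde\tau,\tau)\le2d(\tilde\tau,\xi)1\{\tilde\tau\ge\xi\}+2d(\tau,\xi)$. By symmetry, $\langle d(\tilde\tau,\tau)\rangle\le44R_{\rm all}$. Since $d(\tau,s)\ge c\min\{\gamma,\chi(\tau/s)\}$, the left side is at least $c\Psi$.

*The case $\gamma\ge2$.* Let $\lambda\to0$ in (2.2). Given $\tau$, the event $x=0$ has probability $\mu_0/(\tau+\mu_0)$, where $\gamma q(\mu_0)=1$. It follows that $s:=\xi(0)=\mu_0/(\gamma-1)$. With $\theta=\tau/s$, and using $\theta\le\chi(\theta)+3$,
$$R_{\rm all}\ge\Big\langle\frac{(\gamma-1)\,l(\theta)}{\theta+\gamma-1}\Big\rangle\ge\frac14\Big\langle\frac{\gamma\chi(\theta)}{\chi(\theta)+2\gamma}\Big\rangle\ge\frac\Psi{12}.$$

*The case $1/2<\gamma<2$.* By (4.3), $R_{\rm all}$ is a limit of Bayes risks, so it is nondecreasing in $\gamma$. Apply the first case to $\gamma/4$, which reduces $\Psi$ by a factor of at most $4$. □

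### A.4 Proof of Lemma 4.3

Write $\psi=\psi(H,\gamma)$.

*The case $\gamma\le1/100$.* Put $\rho(u,v)=(u-v)^2/(uv)$. In the eigenbases of $\Sigma$ and $S$, the squared entries of $\Sigma^{-1/2}(S-\Sigma)S^{-1/2}$ are $\rho(x_i,\tau_k)(u_i'o_k)^2$. The squared operator norm of this matrix is the maximum of $\rho(\cdot,1)$ over the eigenvalues of the white Wishart matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$, which is asymptotically below $5\gamma$. This bounds every squared row and column norm. In the limit,
$$\langle\rho(x,\tau)\mid x\rangle\le5\gamma,\qquad\langle\rho(x,\tau)\mid\tau\rangle\le5\gamma. \tag{A.2}$$

Call $\tau$ outlying if $|\tau-1|\ge2\sqrt\gamma$, and $x$ outlying if $|x-1|>5\sqrt\gamma$. The first event has probability at most $\psi/\gamma$. So does the second, because the ratios of the ordered eigenvalues of $S$ and $\Sigma$ lie asymptotically in $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

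Let $g(x)=x$ for outlying $x$ and $g(x)=1$ otherwise. We split $\langle\rho(g(x),\tau)\rangle$ into three parts.

- If $x$ is outlying, the first bound in (A.2) gives a contribution of at most $5\psi$.
- If neither variable is outlying, then $\rho(1,\tau)\le C\min\{\gamma,\chi(\tau)\}$, and the contribution is at most $C\psi$.
- If only $\tau$ is outlying, then $\rho(1,\tau)\le C\{\rho(x,\tau)+\gamma\}$. The second bound in (A.2) gives a contribution of at most $C\psi$.

The conditional mean $\xi$ minimizes $\langle l(\tau/g(x))\rangle$ over $g$, with $l$ as in A.3. Since $l(\tau/g)\le\rho(g,\tau)$, we get $R_{\rm all}\le C\psi$. The function $-(2/a_0)\log u-1/u$ is convex on $[a_0,\infty)$, so Jensen's inequality gives $G\le2R_{\rm all}/a_0$.

*The case $\gamma>1/100$.* Since $G\le1/a_0$, we may assume $\psi\le1/2$. Put $T=\gamma+3$. Then
$$H([T,\infty))\le\psi/\gamma,\qquad\langle\chi(\tau);\,\tau\le T\rangle\le C\psi,\qquad\langle\tau;\,\tau\le T\rangle\le C.$$

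Obtain $\Lambda_0$ from $\Lambda$ by replacing the entries above $T$ with zero. With $Z$ as in A.1, the standard bound for Gaussian matrices gives
$$\|Z\Lambda_0^{1/2}\|\le\sqrt{nT}+\sqrt{\operatorname{tr}\Lambda_0}+o_p(\sqrt n).$$
The nonzero eigenvalues of $S$ are those of $Z\Lambda Z'/n$. By the rank inequality, there is $\lambda=C\gamma$ for which $x>\lambda$ has probability at most $\psi/\gamma$. The corresponding $\mu$ satisfies
$$\mu=\lambda+\gamma\Big\langle\frac{\tau\mu}{\tau+\mu}\Big\rangle\le C\gamma+\psi\mu,$$
so $\mu\le C\gamma$. By (2.2), the event $x\le\lambda$ has conditional probability at most $2\mu/(\tau+\mu)$ given $\tau$.

Use $1/\xi\ge2f-\xi f^2$ with $f=1\{x\le\lambda\}$. This gives
$$G\le\Big\langle\frac{(1-\tau f)^2}\tau\Big\rangle\le\frac{\psi}{\gamma a_0}+\frac2{a_0}\langle\chi(\tau);\,\tau\le T\rangle+\langle\tau;\,\tau>T,\ x\le\lambda\rangle.$$
The last term is at most $2\mu\psi/\gamma$. Hence $G\le C\psi/a_0$. □
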